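\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\KL}{\mathcal H_{KL}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dist}{dist}

\title{A Priori Error Bounds for\\ Parameterized Wasserstein Gradient Flow}
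\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameterized Wasserstein gradient flow (PWGF) evolves the parameters of a
push-forward map by projecting the Wasserstein gradient. Its known error bounds
involve the projection error of the computed gradient, and do not show that this
error is small. We prove a quasi-optimality theorem that replaces it by the error
of approximating the exact flow map. The theorem allows nonlinear
parameterizations and covers regular solutions of Fokker--Planck and porous medium
equations in every dimension. It rests on a G{\aa}rding inequality for the
nonconvex Lagrangian energy, whose constant is dimension-free for the entropy. We
deduce that damped PWGF with a randomly initialized $\tanh$ network of width $N$
has squared Wasserstein error $O(1/N)$. For the Fokker--Planck equation on $\R^d$,
undamped PWGF with wavelet maps attains any prescribed algebraic order. Nothing is
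assumed about the computed trajectory.
\end{abstract}

\section{Introduction}
Many diffusion equations are Wasserstein gradient flows (WGFs) of an energy $\F$
\cite{JKO,Otto}:
\begin{equation}\label{wgf}
\partial_t\rho=\nabla\cdot\Big(\rho\nabla\frac{\delta\F}{\delta\rho}\Big),
\qquad \rho(0,\cdot)=\rho_0\quad\text{on }\R^d .
\end{equation}
Jin, Liu, Wu, Ye and Zhou \cite{Jin} approximate the solution $\rho_t$ by
$\rho_\theta=T_{\theta\sharp}\varrho$, where $\varrho$ is a reference density and
$T_\theta$ is a parametric map such as a neural network. The parameter solves an
ordinary differential equation called PWGF. Their main estimate, in the
Wasserstein-2 distance $W_2$, is
\begin{equation}\label{old}
W_2^2(\rho_{\theta(t)},\rho_t)\le e^{(1+2C_\F)t}W_2^2(\rho_{\theta(0)},\rho_0)
+\frac{2\delta_0}{1+2C_\F}\big(e^{(1+2C_\F)t}-1\big).
\end{equation}
Here $\sqrt{C_\F}$ is an $L^2$ Lipschitz constant of the gradient as a function of
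the map. The number $\delta_0$ is the supremum over $\theta$ of the squared
distance from the gradient at $T_\theta$ to the tangent space of the parametric
family.

This estimate has two limitations. The Lipschitz condition excludes diffusion, for
which the gradient is a second-order differential operator. Moreover $\delta_0$
can be infinite (Example~\ref{ex:delta}), and its analysis for specific networks
is left open in \cite{Jin}. So \eqref{old} does not say whether PWGF converges as
the network grows.

We address both points for regular solutions of \eqref{wgf}.
(i) We allow an entropy or a porous medium energy to be added to the energies of
\cite{Jin}.
(ii) We replace $\delta_0$ by the error of approximating the exact flow map within
the family, under a resolution and a curvature condition on the family
(Theorem~\ref{thm:main}).
(iii) We verify these conditions for two-layer networks with all weights trained,
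and obtain the rate $1/N$ (Theorem~\ref{thm:net}). Under a stronger condition on
the solution, a width polynomial in $d$ suffices for random features
(Theorem~\ref{thm:poly}).
(iv) The network results use a damped metric. For the unmodified scheme of
\cite{Jin} we prove convergence of arbitrary order with wavelet maps
(Theorem~\ref{thm:wave}).
Section~\ref{sec:ex} verifies the assumptions on the exact solution for
Fokker--Planck, porous medium and aggregation equations.

\section{Related work}
For the Fokker--Planck equation, Liu, Li, Zha and Zhou \cite{Liu} bound the $W_2$
error uniformly in time by a power of $\delta_0$ and of the initial error. They
also give an a posteriori version. Gonnella, Mula, Pichi and Rozza \cite{Gon}
prove a posteriori bounds for geodesically convex energies, and make the residual
small by rebuilding the approximation space during the computation. Feischl,
Lasser, Lubich and Nick \cite{Fei} analyze damped parametric dynamics in terms of
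the defect along the computed path. We use their damping, but our family is fixed
in advance and no residual appears in our bound.

Li and Liu \cite{LiLiu} train a velocity field over the whole time interval, and
their bound contains an optimization error. Zheng, Wang and Yang \cite{Zheng}
treat strongly convex energies on a Hilbert space and assume a one-step
approximation accuracy. Neural projected schemes in one dimension are studied in
\cite{Zuo}.

With a linear family, PWGF is a Lagrangian Galerkin method. Convergence of such
methods is known in one dimension \cite{MO}. For $d\ge2$ the energy is not convex
in the map, and \cite{CDMM} proves compactness and studies consistency. The
multidimensional convergence results in \cite{JMO,GMN} concern other schemes,
based on repeated composition of maps and on particles. We know of no earlier a
priori rate for PWGF with diffusion in dimension $d\ge2$.

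The outline of our proof follows Lubich's quasi-optimality theorem for variational
quantum dynamics \cite{Lub}, where the curvature of the approximation manifold
absorbs the normal part of the error. The main new ingredient is
Proposition~\ref{prop:gar}. Other borrowed tools are credited where they are used.

\section{Quasi-optimality of parameterized Wasserstein gradient flow}

\subsection{Background and assumptions}
Let $d\lambda=\varrho\,dz$ be a probability measure such that
$\Omega=\{\varrho>0\}$ is open and convex. Let $H=L^2(\lambda;\R^d)$, with norm
$\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and
\[
\|u\|_*=\|u\|+\sup_\Omega|\nabla u|+\sup_\Omega|\nabla^2u|
\qquad\text{for }u\in C^2(\Omega;\R^d).
\]
We consider $\F=D\,\U+\G$ with $D\ge0$. For $m=1$ we set
$\U(\rho)=\int\rho\log\rho$ and $\phi(\rho)=\log\rho$. For $m>1$ we set
$\U(\rho)=\frac1{m-1}\int\rho^m$ and $\phi(\rho)=\frac m{m-1}\rho^{m-1}$. The
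gradient at a map $Y$ is
\[
f(Y)=\Big(\nabla\frac{\delta\F}{\delta\rho}(Y_\sharp\varrho)\Big)\circ Y
=Df_\U(Y)+f_\G(Y).
\]
For an orientation-preserving $C^2$ diffeomorphism $Y$, the chain rule gives
\begin{equation}\label{fU}
f_\U(Y)=\varrho^{-1}\cof(\nabla Y)\,\nabla\big(\varrho/\det\nabla Y\big)^m .
\end{equation}
Fix $t_*>0$. The exact solution is written as $\rho_t=X_{t\sharp}\varrho$, where
$X\in C^1([0,t_*];H)$ solves $\dot X_t=-f(X_t)$. Fix $L,L_2\ge1$ and put
\[
c_0=(2L^3L_2)^{-1},\qquad \N_t=\{Y:\|Y-X_t\|_*\le c_0\},\qquad
\N=\bigcup_{t\le t_*}\N_t .
\]

\begin{assumption}\label{A1}
$\|f_\G(Y)-f_\G(Y')\|\le L\|Y-Y'\|$ for all $Y,Y'\in\N$.
\end{assumption}
This is a local form of the hypothesis of \cite{Jin}, imposed only on $\G$.

\begin{assumption}[needed only if $D>0$]\label{A2}
For each $t\le t_*$, the map $X_t$ is $C^2$ on $\Omega$, preserves orientation,
and satisfies
\[
L^{-1}|z-z'|\le|X_t(z)-X_t(z')|\le L|z-z'|,\qquad|\nabla^2X_t|\le L_2 .
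\]
On $\Omega_t=X_t(\Omega)$ the function $\phi(\rho_t)$ is $C^2$, and
$-LI\preceq\nabla^2\phi(\rho_t)\preceq LI$. One of the following holds:
\begin{itemize}
\item[\rm(FP)] $m=1$ and $\Omega=\R^d$;
\item[\rm(PM)] $m>1$, $\Omega$ is bounded, $|\nabla\phi(\rho_t)|\le L$, and
$L^{-1}\le\varrho^{m-1}/\dist(\cdot,\partial\Omega)\le L$ on $\Omega$.
\end{itemize}
\end{assumption}
Both assumptions are in force through Section~\ref{sec:conv}. \emph{Constants
denoted by $C$ or $C_1$ depend only on $D$ and $L$, except in case {\rm(PM)}, where
they may also depend on $m$, $d$ and $\Omega$.} They do not depend on $L_2$.

\subsection{Push-forward maps and the parameterized flow}
Let $\Theta\subset\R^n$ be open and let $\theta\mapsto T_\theta$ be $C^1$ from
$\Theta$ to $H$. Put
$\widehat G(\theta)=\int\partial_\theta T_\theta^\top\partial_\theta T_\theta\,d\lambda$.
For a damping parameter $\kappa\ge0$, consider
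\begin{equation}\label{pwgf}
\dot\theta=-(\widehat G(\theta)+\kappa I)^\dagger
\int\partial_\theta T_\theta^\top f(T_\theta)\,d\lambda,\qquad\theta(0)=\theta_0 .
\end{equation}
The case $\kappa=0$ is the PWGF of \cite{Jin}. Solutions are absolutely continuous
curves satisfying \eqref{pwgf} almost everywhere. Define
\[
\widehat T_\theta=(T_\theta,\sqrt\kappa\,\theta)\in H\times\R^n,\qquad
d_\kappa(\theta,\vartheta)=\|\widehat T_\theta-\widehat T_\vartheta\|,
\]
and let $\K_\theta$ be the orthogonal projection onto the range of
$\partial_\theta\widehat T_\theta$. The Gram matrix of
$\partial_\theta\widehat T_\theta$ is $\widehat G+\kappa I$, so \eqref{pwgf} gives
\begin{equation}\label{proj}
\tfrac d{dt}\widehat T_\theta=-\K_\theta\big(f(T_\theta),0\big).
\end{equation}
For $\kappa=0$, the constant in \eqref{old} is
$\delta_0=\sup_\theta\|(I-\K_\theta)(f(T_\theta),0)\|^2$.

\begin{example}\label{ex:delta}
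Let $\F=\U$, and let the family consist of the diffeomorphisms in a
finite-dimensional space $\mathcal S\ni\id$. By \eqref{fU},
$f(s\,\id)=s^{-1-d(m-1)}\nabla\phi(\varrho)$. Letting $s\downarrow0$ shows that
$C_\F=\infty$. It also shows that $\delta_0=\infty$ unless
$\nabla\phi(\varrho)\in\mathcal S$, however large $\mathcal S$ is.
\end{example}

\subsection{A G{\aa}rding inequality for the internal energy}
The functional $Y\mapsto\U(Y_\sharp\varrho)$ is not semiconvex on $H$. For
instance, when $d=2$, the maps $\id$ and $-\id$ have the same energy and their
midpoint has infinite energy. We show that a one-sided bound nevertheless holds on
$\N_t$.

In this subsection $D>0$ and $t$ is fixed. Write $X=X_t$, $\rho=\rho_t$,
$\phi=\phi(\rho)$, $h=\rho^{m-1}$ and $d\rho=\rho\,dx$. Then $h+|\nabla h|\le C$.
In case (FP), $h=1$. In case (PM), $h\circ X$ is comparable to
$\dist(\cdot,\partial\Omega)$. For functions on $\Omega_t$, $\|\cdot\|$ is the norm
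of $L^2(\rho)$.

Let $\V$ be the space of $C^1$ vector fields $v$ on $\Omega_t$ with
$v,\nabla v\in L^2(\rho)$. In case (PM) we also require $v$ to be bounded. Set
\begin{gather*}
q_v=\rho^{-1}\nabla\cdot(\rho v),\qquad Q(v)=\int hq_v^2\,d\rho,\\
a(v,v')=\int h\big[(m-1)(\nabla\cdot v)(\nabla\cdot v')
+\tr(\nabla v\nabla v')\big]d\rho .
\end{gather*}
The form $a$ is the second variation of $\U$; compare \cite{Otto}. The first
identity below is classical. For Gaussian $\rho$ it is the isometry of the
Skorokhod integral.

\begin{lemma}\label{lem:id}
For $v,v'\in\V$,
\begin{equation}\label{hess}
a(v,v')=\int\big(m\,h\,q_vq_{v'}+v\cdot\nabla^2\phi\,v'\big)d\rho,\qquad
Q(v)\le C(\|v\|^2+\|\nabla v\|^2).
\end{equation}
If $\varphi\in C^1(\Omega_t)$ and $\varphi/\sqrt h,\nabla\varphi\in L^2(\rho)$, then
\begin{equation}\label{ibp}
\int(\varphi q_v+v\cdot\nabla\varphi)\,d\rho=0 .
\end{equation}
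\end{lemma}
\begin{proof}
Let $p=\rho^m$ and first take $v\in C_c^2(\Omega_t)$. We have
$\tr((\nabla v)^2)-(\nabla\cdot v)^2=\nabla\cdot[(v\cdot\nabla)v-v\,\nabla\cdot v]$.
Two integrations by parts give
\[
a(v,v)=\int\big[mp(\nabla\cdot v)^2+2(v\cdot\nabla p)\nabla\cdot v
+v\cdot\nabla^2p\,v\big]dx .
\]
Insert $\nabla p=mp\nabla\log\rho$ and
$\nabla^2p=\rho\nabla^2\phi+mp(\nabla\log\rho)^{\otimes2}$, complete the square, and
polarize. This proves the identity, which extends to $C^1_c$ by mollification. It
implies $Q(v)\le C\|v\|_\V^2$, where $\|v\|_\V^2=\int(|v|^2+h|\nabla v|^2)d\rho$.
For $v\in C_c^1$, \eqref{ibp} is the divergence theorem.

For general $v\in\V$ we use cutoffs $\chi_k$ such that $\chi_kv\to v$ in
$\|\cdot\|_\V$. In case (FP), dilate a fixed cutoff. In case (PM), take
$\chi_k=\chi(kh)$, with $\chi$ smooth, equal to $0$ on $[0,1]$ and to $1$ on
$[2,\infty)$. Then
\[
\int h|\nabla\chi_k|^2d\rho\le Ck\int_{\{h\le2/k\}}d\rho\le Ck^{-1/(m-1)}\to0 .
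\]
The sequence $\sqrt h\,q_{\chi_kv}$ is Cauchy in $L^2(\rho)$ and converges pointwise
to $\sqrt h\,q_v$. Hence all three statements pass to the limit.
\end{proof}

Now let $Y\in\N_t$, and put
\[
e=Y-X,\qquad w=e\circ X^{-1}\in\V,\qquad A=\nabla w,\qquad J=\det(I+A).
\]
The map $Y$ is injective because $e$ is $c_0$-Lipschitz and $c_0<1/L$. By the chain
rule,
\begin{equation}\label{small}
|A|\le Lc_0\le\tfrac12,\qquad|\nabla^2w|\le L^2(c_0+Lc_0L_2)\le1 .
\end{equation}
The next lemma is a weighted Gagliardo--Nirenberg inequality. In case (PM) we adapt
the idea of pointwise interpolation through maximal functions \cite{MS}.

\begin{lemma}\label{lem:gn}
$\big\||A|^2\big\|\le C\|w\|$.
\end{lemma}
\begin{proof}
\emph{Case (FP).} Let $v_i=|A|^2\nabla w_i\in\V$. By \eqref{small},
$\sum_i(|v_i|^2+|\nabla v_i|^2)\le10|A|^4$. So \eqref{ibp} and \eqref{hess} give
\[
\int|A|^4d\rho=\sum_i\int v_i\cdot\nabla w_i\,d\rho
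=-\sum_i\int w_iq_{v_i}\,d\rho\le C\|w\|\Big(\int|A|^4d\rho\Big)^{1/2}.
\]

\emph{Case (PM).} Let $R=\operatorname{diam}\Omega$, and choose $\gamma>0$ so that
$\Omega$ contains a ball of radius $\gamma R$. Let $u$ be a component of $e$, so that
$|\nabla u|,|\nabla^2u|\le1$. Fix $z\in\Omega$ with $s=|\nabla u(z)|>0$, and put
$r=s\min(R,\gamma/2)$. By convexity, $\Omega\cap B(z,r)$ contains a ball of radius
$\gamma r$. The affine Taylor polynomial $\ell$ of $u$ at $z$ has slope $s$. So this
ball contains a ball $B'$ of radius $\gamma r/4$ on which $|\ell|\ge\gamma rs/2$. On
$B'$ we also have $|u-\ell|\le r^2/2\le\gamma rs/4$, and therefore $|u|\ge s^2/C$.

Let $B''$ be concentric with $B'$, with half its radius. Its points are at distance
at least $\gamma r/8$ from $\partial\Omega$, so
$\sup_{B(z,r)}\varrho\le C\inf_{B''}\varrho$. Thus $\lambda(B(z,r))\le C\lambda(B')$
and
\[
|\nabla u(z)|^2\le C\sup_{r'>0}\frac1{\lambda(B(z,r'))}\int_{B(z,r')}|u|\,d\lambda .
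\]
The centered maximal operator of any Radon measure on $\R^d$ is bounded on $L^2$ of
that measure \cite[Theorem 2.19]{Mat}. Sum over the components and use
$|A|\circ X\le L|\nabla e|$.
\end{proof}

\begin{proposition}\label{prop:gar}
Let $Y,\widetilde Y\in\N_t$, with $e$ and $w$ as above and $\eta=\widetilde Y-X$. Then
\begin{equation}\label{gar}
\langle f_\U(Y)-f_\U(X),\,Y-\widetilde Y\rangle
\ge\tfrac12Q(w)-C\big(\|e\|^2+\|\eta\|^2+\|\nabla\eta\|^2\big).
\end{equation}
In case {\rm(FP)}, the relative entropy satisfies
$\KL(Y_\sharp\varrho\,\|\,\rho)\le Q(w)+C\|e\|^2$.
\end{proposition}
\begin{proof}
\emph{Step 1: expansion.} Apply \eqref{fU} to the density $\rho$ and the map
$\id+w$. This gives
\begin{equation}\label{strong}
f_\U(Y)\circ X^{-1}=\rho^{-1}\cof(I+A)\nabla(\rho/J)^m
=J^{1-m}(I+A)^{-\top}(\nabla\phi-mh\nabla\log J).
\end{equation}
In case (PM) this field is bounded by $C$. In case (FP) its norm is at most
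$C\sqrt d$. Indeed, $|\nabla\log J|\le2\sqrt d$, and \eqref{hess} for constant
fields gives $\|\nabla\phi\|^2\le dL$. The rows of $\cof(I+A)$ are divergence-free.
Integrating by parts, with the cutoffs of Lemma~\ref{lem:id}, we get for $v\in\V$
\[
\langle f_\U(Y),v\circ X\rangle=-\int h\tr\big(J^{1-m}(I+A)^{-1}\nabla v\big)d\rho .
\]
Put $s=(m-1)\tr A$. Taylor expansion gives
\[
J^{1-m}(I+A)^{-1}=I-(sI+A)+M_2+M_3,\qquad
M_2=A^2+sA+\tfrac12\big(s^2+(m-1)\tr A^2\big)I,
\]
with $|M_k|\le C|A|^k$. For $m=1$ we have $M_2=A^2$ and $M_3=-A^3(I+A)^{-1}$, so
this constant is independent of $d$. Hence
\begin{equation}\label{exp}
\langle f_\U(Y)-f_\U(X),v\circ X\rangle
=a(w,v)-\int h\tr\big((M_2+M_3)\nabla v\big)d\rho .
\end{equation}

\emph{Step 2: the cubic term.} Write $P=Q(w)^{1/2}+\|w\|$. We claim that
\begin{equation}\label{cubic}
\Big|\int h\tr(M_2A)\,d\rho\Big|\le CP\|w\| .
\end{equation}
Since $Q(w)$ does not control $\|A\|$, this requires a cancellation. We have
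\[
\tr(M_2A)=\tr A^3+s\big(\tfrac32\tr A^2+\tfrac12s\tr A\big).
\]
From $\nabla h=(m-1)h\nabla\log\rho$ we get $hs=(m-1)hq_w-w\cdot\nabla h$, so
$\|hs\|\le CP$. By Lemma~\ref{lem:gn}, the terms containing $s$ satisfy the bound in
\eqref{cubic}. They vanish if $m=1$.

For the remaining term let $b=Aw\in\V$. Then $\nabla b=A^2+(w\cdot\nabla)A$, so
\[
\tr A^3=\tr(A\nabla b)-\tfrac12w\cdot\nabla\tr A^2 .
\]
Integrate against $h\,d\rho$, and use \eqref{ibp} with $\varphi=h\tr A^2$ and $v=w$:
\[
\int h\tr A^3\,d\rho=a(w,b)-\int hs\,\nabla\cdot b\,d\rho
+\frac12\int(hq_w+w\cdot\nabla h)\tr A^2\,d\rho .
\]
By \eqref{small} and Lemma~\ref{lem:gn}, $\|b\|+\|\nabla b\|\le C\|w\|$. So
\eqref{hess} gives $Q(b)\le C\|w\|^2$ and $|a(w,b)|\le CP\|w\|$. The other two
integrals obey the same bound, by the Cauchy--Schwarz inequality and
Lemma~\ref{lem:gn}. This proves \eqref{cubic}.

\emph{Step 3: conclusion.} By Lemma~\ref{lem:gn},
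$\int h|\tr(M_3A)|\,d\rho\le C\|w\|^2$. With \eqref{hess} and \eqref{cubic}, this
shows that \eqref{exp} for $v=w$ is at least $mQ(w)-CP\|w\|$. For
$v=\eta\circ X^{-1}$, \eqref{hess} and Lemma~\ref{lem:gn} bound the absolute value
of \eqref{exp} by $CP(\|v\|+\|\nabla v\|)\le CP(\|\eta\|+\|\nabla\eta\|)$. Subtract,
and use $\|w\|=\|e\|$ and Young's inequality. This proves \eqref{gar}.

In case (FP), a change of variables, Taylor expansion and Lemma~\ref{lem:gn} give
\begin{align*}
\KL(Y_\sharp\varrho\,\|\,\rho)&=\int\big[\phi(x)-\phi(x+w)-\log J\big]d\rho\\
&\le\int\big[-q_w+\tfrac12\tr A^2-\tfrac13\tr A^3\big]d\rho+C\|w\|^2 .
\end{align*}
The first term integrates to zero by \eqref{ibp}. The second gives
$\frac12a(w,w)\le\frac12Q(w)+C\|w\|^2$. The third is bounded by \eqref{cubic}, and
Young's inequality finishes the proof.
\end{proof}

By Assumption~\ref{A1} and the bounds following \eqref{strong},
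\begin{equation}\label{S}
S:=\sup_{Y\in\N}\|f(Y)\|<\infty,\qquad\text{and}\quad
S\le\sup_t\|\dot X_t\|+C\sqrt d\quad\text{in case (FP)}.
\end{equation}

\subsection{Error bounds in Wasserstein metric}
We compare the solution of \eqref{pwgf} with a parameter curve that need not solve
any equation.

\begin{definition}
Let $\vartheta:[0,t_*]\to\Theta$ be absolutely continuous and put
$\eta_t=T_{\vartheta(t)}-X_t$. The \emph{approximation error} of $\vartheta$ is
\[
\E=d_\kappa(\theta_0,\vartheta(0))^2+\|\eta_0\|^2+\int_0^{t_*}
\big(\|\eta_t\|^2+\|\dot\eta_t\|^2+D\|\nabla\eta_t\|^2+\kappa|\dot\vartheta|^2\big)dt .
\]
We call $\vartheta$ \emph{$(r,\beta)$-regular} if, for all $t\le t_*$ and all
$\theta\in\Theta$ with $d_\kappa(\theta,\vartheta(t))\le r$,
\[
\text{(R1)}\quad T_\theta\in\N_t,\qquad\qquad
\text{(R2)}\quad\|(I-\K_\theta)(\widehat T_\theta-\widehat T_{\vartheta(t)})\|
\le\beta\,d_\kappa(\theta,\vartheta(t))^2 .
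\]
\end{definition}
Condition (R1) is a resolution condition, of the kind supplied by inverse
inequalities in Galerkin methods. Condition (R2) is a curvature bound in the form
used by Federer \cite{Fed}. It holds with $\beta=0$ if $T_\theta$ is affine in
$\theta$.

For a solution of \eqref{pwgf} on $[0,t_1]$, let
$\Err=\sup_{t\le t_1}W_2^2(\rho_{\theta(t)},\rho_t)$. In case (FP) we add
$\int_0^{t_1}\KL(\rho_{\theta(t)}\|\rho_t)\,dt$ to $\Err$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{A1} and \ref{A2} there is $C_1\ge1$, independent of the
parameterization and of $\kappa$, with the following property. Let $\vartheta$ be
$(r,\beta)$-regular, put $\Gamma=C_1e^{(C_1+2\beta S)t_*}$, and suppose that
$\Gamma\E<r^2$. Then every solution of \eqref{pwgf} on an interval
$[0,t_1]\subset[0,t_*]$ satisfies $T_{\theta(t)}\in\N_t$ and
\begin{equation}\label{main}
\sup_{t\le t_1}\|T_{\theta(t)}-X_t\|^2\le\Gamma\E,\qquad\Err\le\Gamma\E .
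\end{equation}
Suppose in addition that $\Theta=\R^n$, that $\nabla T_\theta(z)$ and
$\nabla^2T_\theta(z)$ are continuous in $\theta$, and that either $\kappa>0$ or
$\theta\mapsto T_\theta$ is affine and injective. Then a solution exists on all of
$[0,t_*]$.
\end{theorem}
\begin{proof}
Put $Y=T_{\theta(t)}$, $e=Y-X_t$, and
\[
E=\widehat T_{\theta(t)}-\widehat T_{\vartheta(t)}
=\big(e-\eta,\sqrt\kappa(\theta-\vartheta)\big).
\]
Since $\|E(0)\|^2\le\E<r^2$, there is a maximal interval $[0,t_2]\subset[0,t_1]$ on
which $\|E\|\le r$. On it, $Y$ and $T_\vartheta$ lie in $\N_t$ by (R1). By
\eqref{proj} and $\dot X_t=-f(X_t)$,
\[
\dot E=(I-\K_\theta)(f(Y),0)-(f(Y)-f(X_t),0)-(\dot\eta,\sqrt\kappa\,\dot\vartheta).
\]
Take the inner product with $E$. Since $I-\K_\theta$ is self-adjoint, (R2) bounds the
first term by $\beta S\|E\|^2$. To the second term apply Proposition~\ref{prop:gar},
Assumption~\ref{A1} and $\|e\|\le\|E\|+\|\eta\|$. To the third apply Young's
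inequality. Omitting the term $Q$ if $D=0$, we obtain
\[
\frac d{dt}\|E\|^2+DQ(w)\le(C+2\beta S)\|E\|^2
+C\big(\|\eta\|^2+\|\dot\eta\|^2+D\|\nabla\eta\|^2+\kappa|\dot\vartheta|^2\big).
\]
Gr\"onwall's inequality gives
\begin{equation}\label{gron}
\|E(t)\|^2+D\int_0^tQ(w)\,dt'\le Ce^{(C+2\beta S)t}\E,\qquad t\le t_2 .
\end{equation}
If $C_1\ge C$, the right side is at most $\Gamma\E<r^2$. Hence $t_2=t_1$.

Next, $\|\eta_t\|^2\le\|\eta_0\|^2+\int_0^t(\|\eta\|^2+\|\dot\eta\|^2)\le\E$. The
maps $Y$ and $X_t$ couple $\rho_{\theta(t)}$ and $\rho_t$, so
\[
W_2^2(\rho_{\theta(t)},\rho_t)\le\|e\|^2\le2\|E\|^2+2\E .
\]
Together with \eqref{gron} and the entropy bound in Proposition~\ref{prop:gar}, this
gives \eqref{main} after increasing $C_1$.

Under the additional hypotheses, the set
$\{(t,\theta):d_\kappa(\theta,\vartheta(t))\le r\}$ is compact and
$\widehat G+\kappa I$ is invertible. On this set $f_\G(T_\theta)$ is continuous by
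Assumption~\ref{A1}. If $D>0$, then \eqref{fU} shows that $f_\U(T_\theta)$ is
pointwise continuous in $\theta$ and dominated by a multiple of $1+|f_\U(X_0)|$. So
the right side of \eqref{pwgf} is continuous there, and Peano's theorem gives a local
solution. By \eqref{gron} it stays in the compact subset where
$d_\kappa^2\le\Gamma\E<r^2$, so it continues to $t_*$.
\end{proof}

\begin{remark}\label{rem:gamma}
The term $\kappa|\dot\vartheta|^2$ only serves to bound
$\kappa\dot\vartheta\cdot(\theta-\vartheta)$. If
$\kappa|\dot\vartheta\cdot(\theta-\vartheta)|\le\gamma\,d_\kappa(\theta,\vartheta)$
for all $\theta$ and $t$, it may be replaced by $\gamma^2$ in $\E$.
\end{remark}

\begin{remark}
In the setting of \eqref{old}, $D=\kappa=0$ and $f$ is globally Lipschitz. For
$\vartheta=\theta$, the proof in \cite{Jin} bounds $\E$ by a constant times
$\|T_{\theta_0}-X_0\|^2+\delta_0$. So the smallest $\E$ is never of larger order than
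the bound obtained there. For affine families in that setting, our proof of
\eqref{main} needs neither regularity nor smallness. For nonlinear families, (R2) is
an extra hypothesis, which we verify next.
\end{remark}

\section{Convergence of the numerical method}\label{sec:conv}
We now take $\varrho=\rho_0$ and $X_0=T_{\theta_0}=\id$, as in the experiments of
\cite{Jin}. Constants $C_2$ depend only on $t_*$ and the quantities allowed for $C$.
Constants $K$ may depend on anything except the size of the family.

\subsection{Neural networks}
For $\nu=(\omega,b)\in\R^{d+1}$ and $\bar z=(z,1)$, let
$\sigma_\nu(z)=\tanh(\nu\cdot\bar z)$. Consider
\[
T_\theta=\id+\sum_{j=1}^Na_j\sigma_{\nu_j},\qquad
\theta=(a_j,\nu_j)_{j\le N},\quad a_j\in\R^d .
\]
Initialize with $a_j=0$ and $\nu_j=\nu_j^0$. Here $\nu_1^0,\nu_2^0,\dots$ are
independent samples from a density $\mu$ with $\int|\omega|^6d\mu<\infty$. We use an
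integral representation of the type introduced by Barron \cite{Bar}.

\begin{assumption}\label{A3}
$M:=\sup_{|\xi|=1}\|(\xi\cdot\bar z)^2\|<\infty$, and
$\dot X_t=\int c_t(\nu)\sigma_\nu\,d\mu(\nu)$ on $\Omega$. Here $c_t(\nu)\in\R^d$ is
measurable in $\nu$ and continuous in $t$, and
$B^2:=\int\sup_t|c_t|^2(1+|\omega|^2)\,d\mu<\infty$.
\end{assumption}
Smooth velocities have such a representation, by the ridgelet construction of Murata
\cite{Mur}.

\begin{lemma}\label{lem:ridge}
Suppose that $M<\infty$ and that $1/\mu$ grows at most polynomially. Suppose that
$\dot X_t=u_t|_\Omega$, where $(u_t)$ is bounded in the Schwartz space and pointwise
continuous in $t$. Then Assumption~\ref{A3} holds.
\end{lemma}
\begin{proof}
Write $u_t(z)=\int\hat u_t(\omega)e^{i\omega\cdot z}d\omega$. Choose
$\chi\in C_c^\infty(1,2)$ with $\int\chi=1$, and put
\[
g_t(\omega,b)=\frac i\pi\int\hat u_t(s\omega)\,s^d\chi(s)\sinh(\pi s/2)\,e^{-isb}\,ds .
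\]
These functions are bounded in the Schwartz space and pointwise continuous in $t$.
Away from $s=0$, the distribution $\int e^{-isb}\tanh b\,db$ equals
$-i\pi/\sinh(\pi s/2)$. Therefore
\[
\int g_t(\omega,b)\tanh(\omega\cdot z+b)\,db
=\int\hat u_t(s\omega)s^d\chi(s)e^{is\omega\cdot z}ds .
\]
The integral of the right side in $\omega$ is $u_t(z)$. Take
$c_t=\operatorname{Re}g_t/\mu$.
\end{proof}

\begin{theorem}\label{thm:net}
Let Assumptions \ref{A1}--\ref{A3} hold, and fix $\kappa>0$ and
$\varepsilon\in(0,1)$. For every sufficiently large $N$, the following holds with
probability at least $1-\varepsilon$. Equation \eqref{pwgf} has a solution on
$[0,t_*]$, and every solution satisfies
\[
\Err\le C_2(1+\kappa)\,e^{2MSt_*/\kappa}\,\frac{B^2}{\varepsilon N}.
\]
In case {\rm(FP)}, the choice $\kappa=M(B+\sqrt d)$ gives
$\Err\le C_2M(B+\sqrt d)B^2/(\varepsilon N)$.
\end{theorem}
\begin{proof}
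As in lazy training \cite{COB}, we compare with a network whose inner weights do not
move. Let $\vartheta(t)$ have weights $\nu_j^0$ and
$N^{-1}\int_0^tc_{t'}(\nu_j^0)\,dt'$. Then $\vartheta(0)=\theta_0$ and $\eta_0=0$.
Also $\dot\eta_t$ is an average of $N$ independent centered terms, so
\begin{equation}\label{mc}
\mathbb E\big(\|\dot\eta_t\|^2+\|\nabla\dot\eta_t\|^2\big)\le B^2/N,\qquad
\mathbb E|\dot\vartheta|^2\le B^2/N .
\end{equation}
By Markov's inequality, $\E\le C_2(1+\kappa)B^2/(\varepsilon N)$ with probability at
least $1-\varepsilon/2$. Put $\beta=M/\kappa$ and $r=r_1/\sqrt N$, with a fixed $r_1$
so large that $\Gamma\E<r^2$ on this event. By Theorem~\ref{thm:main}, it suffices to
show that almost surely $\vartheta$ is $(r,\beta)$-regular for all large $N$.

Take any $t_N\le t_*$ and $\theta^N=(a_j,\nu_j)_j$ with
$d_\kappa(\theta^N,\vartheta(t_N))\le r$. Then $\zeta=\theta^N-\vartheta(t_N)$
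satisfies $|\zeta|\le r_1/\sqrt{\kappa N}$. The strong law of large numbers gives the
following, on an almost sure event that does not depend on this choice:
\begin{itemize}
\item $\sum_j|a_j|^2\le K/N$, and the same holds on the segment from
$\vartheta(t_N)$ to $\theta^N$;
\item $\mu_N=N^{-1}\sum_j\delta_{\nu_j}$ converges weakly to $\mu$, and
$\int|\omega|^6d\mu_N\le K$;
\item $\dot\eta\to0$ in $L^2(0,t_*;H)$, and hence $\sup_t\|\eta_t\|\to0$.
\end{itemize}

\emph{Condition (R2).} For large $N$, all outer weights on the segment have norm at
most $1$. Since $|\tanh'|,|\tanh''|\le1\le M$, on the segment we have
\[
\|\partial_\theta^2T[\zeta,\zeta]\|\le
M\sum_j\big(2|\zeta_{a_j}||\zeta_{\nu_j}|+|\zeta_{\nu_j}|^2\big)\le2M|\zeta|^2 .
\]
By Taylor's formula, $\widehat T_{\theta^N}-\widehat T_{\vartheta(t_N)}$ is within
$M|\zeta|^2\le\beta d_\kappa^2$ of the tangent vector
$\partial_\theta\widehat T_{\theta^N}\zeta$.

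\emph{Condition (R1).} Let $v_N=T_{\theta^N}-X_{t_N}$. Then
$\|v_N\|\le r+\|\eta_{t_N}\|\to0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{der}
|\nabla^kv_N(z)|^2\le K\int|\omega|^{2k}\,|\tanh^{(k)}(\nu\cdot\bar z)|^2\,
d(\mu_N+\mu)(\nu),\qquad k=1,2,3 .
\end{equation}
So these derivatives are uniformly bounded. Since $\varrho>0$ on $\Omega$, the
Arzel\`a--Ascoli theorem shows that $\nabla v_N$ and $\nabla^2v_N$ tend to zero
uniformly on bounded subsets of $\Omega$.

It remains to consider subsequences with $|z_N|\to\infty$ and $z_N/|z_N|\to\xi$. The
hyperplane $\{\omega\cdot\xi=0\}$ is $\mu$-null. Given $\alpha\in(0,1)$, choose a
bounded open set $O$ whose closure avoids it, with $\mu(O)>1-\alpha$. For $k=1,2$ the
integrand of \eqref{der} at $z_N$ tends to zero uniformly on $O$. Since
$\limsup\mu_N(O^c)\le\alpha$, H\"older's inequality bounds the upper limit of the
integral over $O^c$ by $K\alpha^{1/3}$. Hence $\nabla^kv_N(z_N)\to0$. We conclude that
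$\|v_N\|_*\to0$, which proves (R1) for large $N$.

The last assertion follows from \eqref{S} and $\|\dot X_t\|\le B$.
\end{proof}

The threshold for $N$ in Theorem~\ref{thm:net} comes from compactness. For random
features it becomes explicit under a source condition of the kind used in regression
\cite{RR}.

\begin{theorem}\label{thm:poly}
Let Assumptions \ref{A1}--\ref{A3} hold in case {\rm(FP)}, and let $R,B_0\ge1$ and
$\varepsilon\in(0,1)$. Suppose that $|\omega|\le R$ $\mu$-almost surely, and that
$c_t(\nu)=\int u_t\sigma_\nu\,d\lambda$ with $\|u_t\|\le B_0$. Keep $\nu_j=\nu_j^0$
fixed, let $\theta=(a_j)_j$, and take $\kappa=\sqrt N$. If
\[
N\ge C_2\,d^8L_2^4B_0^4R^{12}\varepsilon^{-2},
\]
then with probability at least $1-\varepsilon$ a solution exists on $[0,t_*]$, and
every solution satisfies $\Err\le C_2B_0^2R^2/(\varepsilon N)$. The constant $C_2$
depends only on $D$, $L$ and $t_*$.
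\end{theorem}
\begin{proof}
The family is affine, so $\beta=0$. With the same $\vartheta$ as before,
\[
\kappa\,\dot\vartheta\cdot(\theta-\vartheta)
=N^{-1/2}\langle u_t,T_\theta-T_\vartheta\rangle .
\]
So Remark~\ref{rem:gamma} applies with $\gamma=B_0/\sqrt N$. Since $|c_t|\le B_0$,
\eqref{mc} gives $\Gamma\E<r^2:=C_2B_0^2R^2/(\varepsilon N)$ with probability at least
$1-\varepsilon/2$. If $d_\kappa(\theta,\vartheta)\le r$, then
\[
\|T_\theta-T_\vartheta\|_*\le3R^2\sqrt N\,|\theta-\vartheta|\le3R^2N^{1/4}r\le c_0/2,
\]
by the lower bound on $N$.

It remains to bound $\|\eta_t\|_*$. For $k=1,2$, each entry of
$\nabla^k\dot\eta_t(z)$ is a centered empirical mean of
$g(\nu)\tanh^{(k)}(\nu\cdot\bar z)$, where $g$ is independent of $z$ and
$|g|\le B_0R^2$. Write
$\tanh^{(k)}(y)=\int\tanh^{(k+1)}(s)\mathbf 1_{\{y>s\}}ds$, with $\tanh^{(k+1)}$
integrable, and decompose $g$ into its level sets. This reduces the supremum over $z$
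to one over half-spaces of $\R^{d+1}$ intersected with a fixed set. That class has VC
dimension at most $d+2$. For a class of VC dimension $v$, the expected uniform
deviation of the empirical measure is at most an absolute constant times $\sqrt{v/N}$
\cite[Theorem 8.3.23]{Ver}. Summing over at most $2d^3$ entries, integrating in time
and using \eqref{mc}, we get
\[
\mathbb E\sup_t\|\eta_t\|_*\le C_2B_0R^2d^4/\sqrt N .
\]
Thus $\sup_t\|\eta_t\|_*\le c_0/2$ with probability at least $1-\varepsilon/2$. Then
(R1) holds and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{The undamped scheme}
On $\R^d$ the norm of $H$ gives little control where $\varrho$ is small. We
compensate by using a coarser resolution there.

\begin{theorem}\label{thm:wave}
Let Assumptions \ref{A1} and \ref{A2} hold in case {\rm(FP)}. Suppose that
$\varrho(z)\le Ke^{-|z|^2/K}$ and that
$|\nabla^k\dot X_t(z)|\le K_ke^{-|z|^2/K_k}$ for all $k\ge0$ and $t\le t_*$. For every
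$p>0$ there is a sequence of affine families, depending only on $\varrho$ and $p$, with
$n\to\infty$ parameters and the following property. For large $n$, \eqref{pwgf} with
$\kappa=0$ has a solution on $[0,t_*]$, and every solution satisfies
$\Err\le Kn^{-p}$.
\end{theorem}
\begin{proof}
Fix $s>\max(2+d/2,\,dp/2)$ and an integer $\ell>s+d+1$. Take an orthonormal basis
$(\psi_I)$ of $L^2(\R^d)$ consisting of compactly supported $C^2$ scaling functions at
level $0$ and wavelets with $\ell$ vanishing moments at levels $j\ge0$ \cite{Dau}. An
element of level $j$ is supported in a cube $Q_I$ with center $x_I$ and side
$K2^{-j}$, and $|\nabla^i\psi_I|\le K2^{j(i+d/2)}$ for $i\le2$. The cubes of one level
have bounded overlap. Put
\[
m_I=\inf_{Q_I}\sqrt\varrho,\qquad
\mathcal I_\epsilon=\{I:m_I\ge\epsilon2^{js}\},\qquad
T_\theta=\id+\sum_{I\in\mathcal I_\epsilon}\theta_I\psi_I,\quad\theta_I\in\R^d .
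\]
The Gaussian bound on $\varrho$ gives
\[
n\le d\sum_I\big(m_I\epsilon^{-1}2^{-js}\big)^{2/p}
\le K\epsilon^{-2/p}\sum_j2^{j(d-2s/p)}\le K\epsilon^{-2/p}.
\]
For $u=\sum_{\mathcal I_\epsilon}\theta_I\psi_I$, orthonormality gives
$|\theta_I|\le\|u\|/m_I\le\epsilon^{-1}2^{-js}\|u\|$. Summing over levels yields the
inverse inequality
\begin{equation}\label{inv}
\|u\|_*\le K\epsilon^{-1}\|u\| .
\end{equation}

Let $T_{\vartheta(t)}-\id$ be the wavelet expansion of $X_t-\id$, truncated to
$\mathcal I_\epsilon$. By the vanishing moments, the coefficients of $\dot X_t$ are at
most $K2^{-j\ell}e^{-|x_I|^2/K}$. Since $\nabla^2\log\varrho$ is bounded,
$\sup_{Q_I}\sqrt\varrho\le Ke^{K|x_I|}m_I$. So for $I\notin\mathcal I_\epsilon$ we have
$\|\psi_I\|+\|\nabla\psi_I\|\le K\epsilon2^{j(s+1)}e^{K|x_I|}$. Consequently, for
$\epsilon\le1$,
\[
\epsilon^{-1}\sqrt\E+\sup_t\|\eta_t\|_*\le
K\sum_{I\notin\mathcal I_\epsilon}2^{j(s+1-\ell)}e^{K|x_I|-|x_I|^2/K}.
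\]
The series over all $I$ converges, because $\ell>s+d+1$. Each $I$ belongs to
$\mathcal I_\epsilon$ for small $\epsilon$, so the right side tends to zero. By
\eqref{inv}, $\vartheta$ is $(r,0)$-regular with $r=c_0\epsilon/(2K)$ once $\epsilon$
is small, and $\Gamma\E=o(\epsilon^2)<r^2$. Theorem~\ref{thm:main} gives
$\Err\le K\epsilon^2\le Kn^{-p}$.
\end{proof}

\section{Examples}\label{sec:ex}
In this section $\mu$ is any density with finite sixth moment such that $1/\mu$ grows
at most polynomially. It is chosen without knowledge of the solution.

\subsection{Fokker--Planck equation}
Let $m=1$, $D>0$ and $\G(\rho)=\int V\rho$. Assume that $V$ is smooth, that each of its
derivatives of order at least two is bounded, and that $V(x)\ge|x|^2/K-K$. No convexity
is assumed. Let $\rho_*\propto e^{-V/D}$, and take a probability density
\[
\rho_0=(c+\varphi)\rho_*,\qquad c>0,\quad0\le\varphi\in C_c^\infty(\R^d).
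\]
Such data are $W_2$-dense among probability measures with finite second moment.

The solution is $\rho_t=(c+\varphi_t)\rho_*$, where
$\varphi_t(x)=\mathbb E\varphi(Z_t^x)$ and
$dZ_t^x=-\nabla V(Z_t^x)dt+\sqrt{2D}\,d\mathsf B_t$ with $Z_0^x=x$. On $[0,t_*]$, the
$x$-derivatives of $Z_t^x$ have deterministic bounds. Gr\"onwall's inequality, applied
backward in time, gives $|x|\le K(1+|Z_t^x|+\sup_{t'\le t_*}|\mathsf B_{t'}|)$. Hence
\[
|\nabla^k\varphi_t(x)|\le K_k\,\mathbb P(Z_t^x\in\operatorname{supp}\varphi)
\le K_ke^{-|x|^2/K_k}.
\]
The velocity $-D\nabla\log(c+\varphi_t)$ and its derivatives have the same decay. Its
flow $X_t$ is bi-Lipschitz, moves points by a bounded distance, and has bounded
derivatives. So $\dot X_t$ and its derivatives have this decay too. Finally,
$\nabla^2\log\rho_t$ is bounded and $f_\G(Y)=\nabla V\circ Y$ is Lipschitz. By
Lemma~\ref{lem:ridge}, \emph{Theorems \ref{thm:net} and \ref{thm:wave} apply for every
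$t_*$, with no further hypothesis.}

Suppose also that $\rho_*$ satisfies a logarithmic Sobolev inequality. Then the $W_2$
error of the wavelet scheme tends to zero uniformly over the whole time interval on
which $T_{\theta(t)}$ remains a diffeomorphism. To see this, fix $t_*>1$ and put
$H_*=\KL(\rho_{t_*-1}\|\rho_*)$. By Theorem~\ref{thm:wave} there are
$t_n\in[t_*-1,t_*]$ with $\KL(\rho_{\theta(t_n)}\|\rho_{t_n})\to0$. The functions
$\log(\rho_{t_n}/\rho_*)$ are uniformly Lipschitz, so
$\KL(\rho_{\theta(t_n)}\|\rho_*)\le H_*+o(1)$. Both flows decrease the energy, and the
logarithmic Sobolev inequality implies $W_2^2(\cdot,\rho_*)\le K'\KL(\cdot\|\rho_*)$
\cite{OV}. Thus $W_2^2(\rho_{\theta(t)},\rho_t)\le4K'H_*+o(1)$ for all $t\ge t_*$. Since
$H_*\to0$ as $t_*\to\infty$, the claim follows.

\subsection{Porous medium equation}
Let $\F=\U$ with $m>1$, and let $\Omega$ be bounded and convex. Suppose that on
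$[0,t_*]$ the free boundary is smooth, and that the pressure $\phi(\rho_t)$ is smooth
up to it with nonvanishing gradient there. This holds for the Barenblatt solutions
started at a positive time, which are computed in \cite{Jin}. See \cite{DHL} for other
data. The boundary moves with velocity $-\nabla\phi(\rho_t)$. So $X_t$ is the
restriction of the flow of a smooth, compactly supported extension of this field.
Assumption~\ref{A2} holds in case (PM), and Lemma~\ref{lem:ridge} applies.
Theorem~\ref{thm:net} gives the rate $1/N$ for every $m>1$ and every $d$.

\subsection{Aggregation model}
Let $D=0$ and $\G(\rho)=\frac12\iint\Psi(x-y)\rho(x)\rho(y)\,dx\,dy$, with $\Psi$ smooth
and even. An example is the kernel $|x|^4/4-|x|^2/2$ used in \cite{Jin}, for which
$C_\F=\infty$. Let $\Omega$ be bounded and convex, and suppose that the support of
$\rho_t$ stays bounded on $[0,t_*]$. The maps in $\N$ are then uniformly bounded, so
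$f_\G(Y)=\int\nabla\Psi(Y(\cdot)-Y(z'))\,d\lambda(z')$ satisfies Assumption~\ref{A1}.
Cutting off the smooth velocity $-\nabla\Psi*\rho_t$ outside the supports shows that
Lemma~\ref{lem:ridge} applies. Theorem~\ref{thm:net} again gives the rate $1/N$.

\section{Discussion}
The accuracy of PWGF can be read off from how well the family approximates the exact
flow map, without estimating $\delta_0$. The reason is that the nonconvex part of the
Lagrangian energy is of lower order on a fixed $C^2$ neighborhood of the solution.

The results have limits. They concern regular solutions, continuous time and exact
integrals, and the rates hold on finite time intervals. Assumption~\ref{A1} excludes
quartic potentials when $\Omega=\R^d$. The network theorems need damping, and they
describe a regime in which the inner weights move little. In Theorem~\ref{thm:poly},
the quantities $L$, $L_2$, $R$ and $B_0$ may themselves grow with $d$, and we have not
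bounded them in terms of the data. Convergence of undamped PWGF for deep networks
remains open.

\begin{thebibliography}{99}\small
\bibitem{Bar} A. R. Barron, \emph{Universal approximation bounds for superpositions of
a sigmoidal function}, IEEE Trans. Inform. Theory 39 (1993), 930--945.
\bibitem{CDMM} J. A. Carrillo, B. D\"uring, D. Matthes and D. S. McCormick, \emph{A
Lagrangian scheme for the solution of nonlinear diffusion equations using moving simplex
meshes}, arXiv:1702.01707.
\bibitem{COB} L. Chizat, E. Oyallon and F. Bach, \emph{On lazy training in
differentiable programming}, NeurIPS, 2019.
\bibitem{DHL} P. Daskalopoulos, R. Hamilton and K. Lee, \emph{All time
$C^\infty$-regularity of the interface in degenerate diffusion: a geometric approach},
Duke Math. J. 108 (2001), 295--327.
\bibitem{Dau} I. Daubechies, \emph{Ten Lectures on Wavelets}, SIAM, 1992.
\bibitem{Fed} H. Federer, \emph{Curvature measures}, Trans. Amer. Math. Soc. 93 (1959),
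418--491.
\bibitem{Fei} M. Feischl, C. Lasser, C. Lubich and J. Nick, \emph{Regularized dynamical
parametric approximation}, arXiv:2403.19234.
\bibitem{GMN} T. Gallou\"et, Q. M\'erigot and A. Natale, \emph{Convergence of a
Lagrangian discretization for barotropic fluids and porous media flow},
arXiv:2105.12605.
\bibitem{Gon} I. C. Gonnella, O. Mula, F. Pichi and G. Rozza, \emph{A dynamical
approximation scheme on the Stiefel manifold for Wasserstein gradient flows},
arXiv:2607.17235.
\bibitem{Jin} Y. Jin, S. Liu, H. Wu, X. Ye and H. Zhou, \emph{Parameterized Wasserstein
gradient flow}, arXiv:2404.19133.
\bibitem{JKO} R. Jordan, D. Kinderlehrer and F. Otto, \emph{The variational formulation
of the Fokker--Planck equation}, SIAM J. Math. Anal. 29 (1998), 1--17.
\bibitem{JMO} O. Junge, D. Matthes and H. Osberger, \emph{A fully discrete variational
scheme for solving nonlinear Fokker--Planck equations in higher space dimensions},
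arXiv:1509.07721.
\bibitem{LiLiu} Q. Li and H. Liu, \emph{Variational neural transport for
aggregation-diffusion equations}, arXiv:2610.12745.
\bibitem{Liu} S. Liu, W. Li, H. Zha and H. Zhou, \emph{Neural parametric Fokker--Planck
equation}, SIAM J. Numer. Anal. 60 (2022), 1385--1449.
\bibitem{Lub} C. Lubich, \emph{On variational approximations in quantum molecular
dynamics}, Math. Comp. 74 (2005), 765--779.
\bibitem{MO} D. Matthes and H. Osberger, \emph{Convergence of a variational Lagrangian
scheme for a nonlinear drift diffusion equation}, ESAIM Math. Model. Numer. Anal. 48
(2014), 697--726.
\bibitem{Mat} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces},
Cambridge University Press, 1995.
\bibitem{MS} V. Maz'ya and T. Shaposhnikova, \emph{On pointwise interpolation
inequalities for derivatives}, Math. Bohem. 124 (1999), 131--148.
\bibitem{Mur} N. Murata, \emph{An integral representation of functions using
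three-layered networks and their approximation bounds}, Neural Networks 9 (1996),
947--956.
\bibitem{Otto} F. Otto, \emph{The geometry of dissipative evolution equations: the
porous medium equation}, Comm. Partial Differential Equations 26 (2001), 101--174.
\bibitem{OV} F. Otto and C. Villani, \emph{Generalization of an inequality by Talagrand
and links with the logarithmic Sobolev inequality}, J. Funct. Anal. 173 (2000),
361--400.
\bibitem{RR} A. Rudi and L. Rosasco, \emph{Generalization properties of learning with
random features}, NeurIPS, 2017.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University
Press, 2018.
\bibitem{Zheng} S. Zheng, Y. Wang and H. Yang, \emph{Global convergence and error
propagation in neural gradient flows: a Riemannian optimization framework},
arXiv:2605.27779.
\bibitem{Zuo} X. Zuo, J. Zhao, S. Liu, S. Osher and W. Li, \emph{Numerical analysis on
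neural network projected schemes for approximating one dimensional Wasserstein gradient
flows}, arXiv:2402.16821.
\end{thebibliography}
\end{document}
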